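# Locating Market Clearing Prices under Gross Substitutes without Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an exchange economy with $n$ goods whose excess demand is given by an exact oracle. We assume Walras' law, homogeneity and weak gross substitutability. We also assume that some equilibrium has positive prices, with ratio at most $R$ between the largest and the smallest. We give a deterministic scaling algorithm that finds prices within a factor $1+\epsilon$ of those of an *exact* equilibrium. It uses $O(n^4L)$ queries and $O(n^7L)$ arithmetic operations, where $L=\log(n/\epsilon)+\log\log(4R)$. These bounds involve no Lipschitz constant, elasticity or contraction factor, and demand need not be continuous. Earlier polynomial time algorithms for this class guarantee a small excess demand, which can occur far from every equilibrium.

The dependence on $\epsilon$ and $R$ is optimal up to a factor polynomial in $n$. If any one of the three assumptions on demand is removed, then no bounded number of queries suffices for a deterministic algorithm, even with three goods. For economies that satisfy our assumptions and are given by algebraic circuits, approximating an exact equilibrium is polynomial time equivalent to PosSLP.

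## 1 Introduction

In 1959, Arrow, Block and Hurwicz [2] showed that price adjustment converges to equilibrium when goods are gross substitutes. In 1967, Scarf [18] gave a general method for finding prices at which supply and demand nearly agree. Such prices need not be near market clearing prices. For example, suppose that two regions trade very little with each other. Doubling all prices in one region disturbs each market only slightly, although it makes the exchange rate wrong by a factor of 2.

In general this difficulty cannot be removed. Richter and Wong [17] exhibited computable economies with no computable equilibrium. Etessami and Yannakakis [8] called the task of getting close to an exact equilibrium *strong approximation*. For exchange economies with algebraic excess demand, they proved that it is as hard as strong approximation for any problem in their class FIXP.

Linear utilities behave much better. Devanur et al. [7] computed exact prices for Fisher's linear model in polynomial time. Orlin [15] did so with a number of operations independent of the data, and asked whether his approach extends to more general models. His scaling algorithm has an important feature: the solution moves by only $O(n)$ units of the current scale in each phase. Thus the scale itself bounds the distance to equilibrium, however badly conditioned the market may be.

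Here we obtain a scaling algorithm with this feature for every gross substitutes exchange economy that has a positive equilibrium, using only an exact oracle for the aggregate excess demand.

### 1.1 The model

Let $G=\{1,\dots,n\}$ be the set of goods, with $n\ge2$. All price vectors are strictly positive. If $z_j(p)$ is the excess demand for good $j$ at prices $p$, then its value $b_j(p)=p_jz_j(p)$ is called the *backorder* of $j$, as in [15]. For $S\subseteq G$ we write $b_S=\sum_{j\in S}b_j$. We make three assumptions.

i. *Walras' law:* $b_G(p)=0$ for all $p$.

ii. *Homogeneity:* for all $p$ and all $c>0$, the vector $b(cp)$ is a positive multiple of $b(p)$. (In an exchange economy the multiple is $c$.)

iii. *Weak gross substitutability:* raising the price of a good $k$ does not decrease $b_j$ for any $j\ne k$.

A *query* at $p$ returns $b(p)$ exactly. We count queries and arithmetic operations, including comparisons.

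A *clearing lottery* is a probability distribution on finitely many price vectors under which the expected value of $b$ is exactly $0$. We call $p^*$ an *equilibrium* if every neighborhood of $p^*$ contains the support of a clearing lottery. For continuous $b$, this says precisely that $b(p^*)=0$ (Lemma 2.4). The definition also covers traders who are indifferent among several bundles. For linear utilities it gives the usual competitive equilibria (Lemma 4.1).

### 1.2 Earlier algorithmic results

Exact strongly polynomial algorithms are known for Fisher markets with linear utilities [15] and with spending constraint utilities [20], and for linear exchange markets [11]. They rely on the explicit piecewise linear form of the market.

For general gross substitutes economies, Codenotti, Pemmaraju and Varadarajan [5] gave an algorithm based on the ellipsoid method. Bei, Garg and Hoefer [4] gave an ascending price algorithm in an oracle model, and Garg, Husić and Végh [10] gave auction algorithms. These algorithms approximately clear the market. Distance guarantees, such as those of Cole and Fleischer [6], assume bounds on elasticities.

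Polynomial time algorithms have recently been found for approximate fixed points of maps that are nonexpansive in the $\ell_1$ norm [21, 22], and for contractions in the $\ell_\infty$ norm (due to OpenAI; see [9]). These two norms are closely related to assumptions (i) and (ii) respectively, each taken together with (iii). The guarantee is again on the residual. Turning it into a distance requires a contraction factor, which then enters the running time. Theorem 5.2 shows that a dependence of this kind is unavoidable for an algorithm that uses only one of (i) and (ii).

With quasilinear utilities, equilibrium prices minimize a convex function that is also submodular. Exact algorithms, proximity theorems and scaling algorithms are known in that setting; see Murota [13] and Paes Leme and Wong [16]. With income effects, the excess demand is in general not the gradient of any function.

Our main subroutine is adapted from Orlin's algorithm for submodular function minimization [14]. From that paper we take the convex combination indexed by label vectors, the primary points, the linear system for shifting weight, the counting argument and the use of a gap in the labels. Our observation is that these ideas do not need a submodular function, or any objective function. The labels can be price levels and the vectors can be backorders. Homogeneity then turns a gap in the labels into a proximity theorem.

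### 1.3 Contributions

Our main contribution is a strong approximation algorithm for economies that satisfy (i)–(iii), have an equilibrium, and are given by an exact oracle (Theorem 3.1). To our knowledge, no bound of any size in terms of $n$, $R$ and $\epsilon$ alone was known. We also prove the following.

i. If such an economy is given by an algebraic circuit, then strong approximation is equivalent to PosSLP under polynomial time Turing reductions (Theorem 4.1).

ii. The dependence on $R$ and $\epsilon$ is optimal for deterministic oracle algorithms, up to a factor polynomial in $n$ (Theorem 5.1).

iii. None of (i)–(iii) can be dropped. Moreover, (iii) cannot be replaced by the separation inequality on which the ellipsoid approach is based (Theorem 5.2).

The algorithm is not strongly polynomial in the strict sense, since the number of phases depends on $R$ and $\epsilon$. It does not improve the running times known for linear utilities.

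### 1.4 Overview of the algorithm

For $S\subseteq G$ and $\gamma>1$, let $p^{S,\gamma}$ be obtained from $p$ by multiplying the prices of the goods in $S$ by $\gamma$. We say that $p$ is *$\gamma$-optimal* if

$$b_S(p^{S,\gamma})\le0\quad\text{for every }S\subseteq G.$$

Informally, no set of goods is underpriced by more than the factor $\gamma$. The definition involves only signs, so it is as sensitive to a tiny volume of trade as to a large one.

A scaling phase turns a $\gamma^2$-optimal vector into a $\gamma$-optimal one. It restricts good $j$ to the prices $p_j,\gamma p_j,\dots,\gamma^{2n}p_j$, and it maintains a lottery on the corners of one cell of this grid. It repeatedly shifts probability toward higher prices for goods with nonnegative expected backorder. After $O(n^4)$ shifts, the expected backorder of every good is exactly $0$. This one lottery certifies all $2^n$ inequalities in the definition of $\gamma$-optimality.

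If the phases were continued forever, the prices would converge to an equilibrium. The distance that remains after a phase is bounded by a geometric series.

## 2 Preliminaries

In Sections 2 and 3 we assume that $b$ satisfies (i)–(iii). Inequalities between vectors hold in every coordinate.

**Lemma 2.1.** *Let $S$ be a nonempty proper subset of $G$. Suppose that $\min_{j\in S}p'_j/p_j\ge\max_{k\notin S}p'_k/p_k$. If $b_S(p)\le0$, then $b_S(p')\le0$.*

**Proof.** Choose $c$ between the maximum and the minimum. By homogeneity, $b_S(cp)\le0$. We can pass from $cp$ to $p'$ by lowering prices outside $S$ and raising prices inside $S$, one at a time. By (iii), lowering a price outside $S$ does not increase $b_S$. Raising a price inside $S$ does not decrease $b_{G\setminus S}$, which equals $-b_S$ by (i). ■

In particular, a $\gamma$-optimal vector is $\gamma'$-optimal for every $\gamma'\ge\gamma$.

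**Lemma 2.2.** *Suppose that every vector $p'$ in the support of some clearing lottery satisfies $p\le p'\le\gamma p$. Then $p$ is $\gamma$-optimal.*

**Proof.** If $S=\emptyset$ or $S=G$, then $b_S=0$. Otherwise, since $b_S$ has mean $0$, some $p'$ in the support has $b_S(p')\le0$. The vector $p^{S,\gamma}$ is at least $p'$ on $S$ and at most $p'$ elsewhere. Now apply Lemma 2.1. ■

The next lemma is a standard property of M-matrices.

**Lemma 2.3.** *Let $D$ be a square matrix with nonnegative off-diagonal entries and nonpositive column sums. If $D$ is nonsingular and $y\ge0$, then $-D^{-1}y\ge0$. If $D$ is singular, then Gaussian elimination yields a nonzero vector $x\ge0$ with $Dx=0$.*

**Proof.** Suppose that $Dv\le0$, and write $v=v^+-v^-$ as the difference of its positive and negative parts. If $v_j\ge0$, then $(Dv^-)_j\ge0$, because only off-diagonal entries contribute. If $v_j<0$, then $(Dv^-)_j\ge(Dv^+)_j\ge0$. Thus $Dv^-\ge0$. The entries of $Dv^-$ have a nonpositive sum, and so $Dv^-=0$.

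If $D$ is nonsingular, take $v=-D^{-1}y$; then $v^-=0$. If $D$ is singular, take a null vector $v$ with a negative entry, and let $x=v^-$. ■

**Lemma 2.4.** *If $b(p^*)=0$, then $p^*$ is an equilibrium. Conversely, suppose that $b(p)\in B(p)$ for all $p$, where $B$ is an upper hemicontinuous correspondence with compact convex values. Then $0\in B(p^*)$ for every equilibrium $p^*$. In particular, if $b$ is continuous, then its equilibria are its zeros.*

**Proof.** The first statement follows from the lottery concentrated at $p^*$. For the converse, suppose that $0\notin B(p^*)$. Then some linear function is positive on $B(p^*)$. By upper hemicontinuity, it is positive at $b(p)$ for all $p$ in a neighborhood of $p^*$. That neighborhood supports no clearing lottery. ■

## 3 The $\gamma$-scaling algorithm

### 3.1 Lotteries on a price grid

Fix a price vector $p$ and a factor $\gamma>1$, and let $K=2n$. A *point* is a vector $q\in\{0,\dots,K\}^n$. It stands for the prices $p_j\gamma^{q_j}$, and we write $\beta(q)$ for the backorder vector at these prices. Let $|q|=\sum_jq_j$, and let $e_j$ be the $j$-th unit vector.

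During a phase we keep a set $Q$ of points with positive weights $\lambda_q$ that sum to $1$. A point is deleted from $Q$ when its weight becomes $0$. The vectors $y$ and $d$ always denote

$$y=\sum_{q\in Q}\lambda_q\beta(q),\qquad d_j=\min_{q\in Q}q_j.$$

We also keep a set $A$ of *active* goods, which only grows. The *free* goods are those in $F=\{j\in A:d_j<K\}$. We maintain the following invariants.

(a) $d_j\le q_j\le d_j+1$ for all $q\in Q$ and $j\in G$.

(b) $y_j\ge0$ for all $j\in A$.

(c) $q_j=0$ for all $q\in Q$ and $j\notin A$.

The *$j$-key* of a point $q$ is the pair $(q_j,|q|)$, and keys are compared lexicographically. For each good $j$ we designate a *primary point* $P(j)\in Q$ of least $j$-key. It remains the primary point of $j$ until it is deleted, and then another is chosen. We will see that its key stays minimal in the meantime.

### 3.2 Shifting and reducing a lottery

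For $j\in F$, moving a unit of weight from $P(j)$ to $P(j)+e_j$ changes $y$ by the vector

$$D^j=\beta(P(j)+e_j)-\beta(P(j)).$$

By (iii), $D^j_k\ge0$ for $k\ne j$. By (i), the entries of $D^j$ sum to $0$. Let $D$ be the square matrix with columns $D^j$ for $j\in F$, restricted to the rows in $F$. It satisfies the hypotheses of Lemma 2.3.

The procedure **Shift** has two cases.

- If $D$ is nonsingular, let $x$ solve $Dx=-(y_j)_{j\in F}$, and let $\bar\tau=1$. This case includes $F=\emptyset$.
- If $D$ is singular, let $x\ge0$ be a nonzero solution of $Dx=0$, and let $\bar\tau=\infty$.

In both cases $x\ge0$, by (b) and Lemma 2.3. Shift moves weight $\tau x_j$ from $P(j)$ to $P(j)+e_j$, simultaneously for all $j\in F$. Here $\tau$ is the largest number not exceeding $\bar\tau$ for which all resulting weights are nonnegative.

If $x\ne0$, the move increases the mean of $|q|$ at the rate $\sum_jx_j>0$. So it changes some weights, and since their sum is fixed, some weight decreases. Hence $\tau$ is finite. Only primary points can lose weight, and so a primary point is deleted whenever $\tau<\bar\tau$.

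The procedure **Reduce** replaces $\lambda$ by a basic feasible solution of the system

$$\sum_{q\in Q}\lambda_q=1,\qquad \sum_{q\in Q}\lambda_q\beta_j(q)-w_j=0\ \ (j\in A),\qquad\lambda\ge0,\ w\ge0.$$

Afterwards $|Q|\le n+1$. Shift adds at most $n$ points, and so $|Q|\le2n+1$ at all times.

Reduce starts from the current feasible solution and an arbitrary basis. It decreases each positive nonbasic variable until that variable reaches $0$ or is pivoted into the basis. This takes $O(n^3)$ operations.

**Algorithm 1.** ClearGrid$(p,\gamma)$

```
begin
  Q := {0}, with weight 1;  A := {j : y_j > 0};
  while y_j > 0 for some j in F do
    Reduce;
    Shift;
    A := A ∪ {j : y_j > 0};
  endwhile
  return the lottery, together with y and d;
end
```

### 3.3 The scaling phases

For each integer $t$, let

$$\gamma_t=2^{2^t}\ \text{ if }t\ge0,\qquad\gamma_t=1+2^t\ \text{ if }t\le0.$$

The two formulas agree at $t=0$, and $\gamma_{t-1}^2\ge\gamma_t$ for all $t$. Each call of ClearGrid is a *phase*. The algorithm first searches upward for a scale that is large enough, and then it scales down.

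**Algorithm 2.** LocatePrices$(\epsilon)$

```
begin
  t := 0;  p := (1, ..., 1);
  while ClearGrid(p, γ_t) returns y ≠ 0 do t := t + 1;
  for each j, p_j := p_j · γ_t^(d_j);
  while γ_t > 1 + ε/(4n) do
    t := t − 1;
    ClearGrid(p, γ_t);
    for each j, p_j := p_j · γ_t^(d_j);
  endwhile
  return p and the last lottery;
end
```

**Theorem 3.1.** *Suppose that $b$ satisfies (i)–(iii) and is given by an exact oracle. Suppose that there is an equilibrium whose largest price is at most $R$ times its smallest. Let $0<\epsilon\le1$, and let $L=\log(n/\epsilon)+\log\log(4R)$. Then LocatePrices, which is not told $R$, returns a vector $p$ such that*

$$p\le p^*\le(1+\epsilon)p$$

*for some equilibrium $p^*$. It also returns a clearing lottery on at most $2n+1$ vectors between $p$ and $(1+\epsilon)p$. There are $O(L)$ phases, and each uses $O(n^4)$ queries and $O(n^7)$ arithmetic operations.*

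*The queried prices are rational, with $O(n\log(2R)+n\log^2(n/\epsilon))$ bits each. If the answers are rational, then all other numbers have length polynomial in $n$ and in the length of the longest answer.*

We prove the theorem in three parts. Subsection 3.4 analyzes ClearGrid using only (i) and (iii). Subsection 3.5 uses homogeneity to show that $2n$ price steps are enough. Subsection 3.6 passes to the limit.

### 3.4 Correctness and running time of a phase

**Lemma 3.1.** *ClearGrid maintains (a)–(c), and no coordinate of $d$ ever decreases. At termination, $y_j>0$ implies $d_j=K$, and $y_j<0$ implies $d_j=0$.*

**Proof.** The invariants hold initially. Reduce adds no points, and it preserves (b) by construction. Activating a good with $y_j>0$ preserves all three invariants.

Each point added by Shift has the form $P(j)+e_j$ with $j\in F$. It is at least $P(j)$, so $d$ does not decrease. Its $j$-th coordinate is $d_j+1\le K$, and its other coordinates are those of an existing point. This proves (a) and (c).

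Consider (b). If $j\in F$, then Shift replaces $y_j$ by $(1-\tau)y_j$ in the nonsingular case, and leaves it unchanged in the singular case. If $j\notin F$, then $y_j$ changes by $\tau\sum_{k\in F}x_kD^k_j\ge0$.

At termination, $y_j\le0$ outside $A$ and $y_j=0$ on $F$. Thus $y_j>0$ implies $j\in A\setminus F$, which means that $d_j=K$. If $y_j<0$, then $j\notin A$ by (b), and $d_j=0$ by (c). ■

The following count is the one in [14], transferred to price levels.

**Lemma 3.2.** *ClearGrid terminates after $O(n^4)$ iterations. It uses $O(n^4)$ queries and $O(n^7)$ arithmetic operations.*

**Proof.** Fix a good $j$. A new point $P(k)+e_k$ has a strictly larger $j$-key than $P(k)$, and hence a strictly larger $j$-key than the least one in $Q$. Therefore $P(j)$ has least key until it is deleted, and the least key never decreases. Moreover, while the least key has a given value, no point with that key is added. So $P(j)$ is deleted at most $2n+1$ times for each value of the least key.

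We next count these values. The least key is $(d_j,|P(j)|)$, and (a) gives

$$|d|\le|P(j)|\le|d|+n.$$

Consider a period in which $d_j$ is constant and $|d|$ grows by $g$. During this period, $|P(j)|$ takes at most $g+n+1$ values. There are at most $K+1$ periods, and the total growth of $|d|$ is at most $nK$. So the least key takes at most $nK+(K+1)(n+1)=O(n^2)$ values. It follows that $P(j)$ changes $O(n^3)$ times. Over all goods there are $O(n^4)$ changes.

Every iteration with $\tau<\bar\tau$ changes a primary point. In any other iteration we have $\tau=\bar\tau=1$, and Shift makes $y_j=0$ for every good that was free. Unless a new good then becomes active, the loop ends. Thus there are at most $n+1$ iterations of the second kind.

Apart from $\beta(0)$, a query is needed only to evaluate $\beta(P(j)+e_j)$ for a new choice of $P(j)$. Each iteration takes $O(n^3)$ arithmetic operations. ■

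### 3.5 Price gaps and proximity

**Lemma 3.3.** *If $p$ is $\gamma^2$-optimal, then ClearGrid$(p,\gamma)$ returns $y=0$.*

**Proof.** Suppose that $y\ne0$. The entries of $y$ sum to $0$, and so there are goods $h$ and $k$ with $y_h>0>y_k$. By Lemma 3.1, $d_h=2n$ and $d_k=0$.

Sort the $n$ integers $d_j$. Their $n-1$ consecutive differences sum to $2n$, so one of them is at least $3$. Let $S$ be the set of goods above this gap. Then $h\in S$. Every $j\in S$ has $d_j>0$, and hence $y_j\ge0$. Therefore

$$\sum_{j\in S}y_j>0.$$

Now take any $q\in Q$. By (a),

$$\min_{j\in S}q_j\ge2+\max_{j\notin S}q_j.$$

Apply Lemma 2.1 to $p^{S,\gamma^2}$ and the price vector represented by $q$. The ratio of the second to the first is $\gamma^{q_j-2}$ for $j\in S$, and $\gamma^{q_j}$ for $j\notin S$. So the hypothesis of the lemma holds, and $\beta_S(q)\le0$. Averaging over $Q$ gives $\sum_{j\in S}y_j\le0$, a contradiction. ■

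**Lemma 3.4.** *Suppose that ClearGrid$(p,\gamma)$ returns $y=0$, and let $p'_j=p_j\gamma^{d_j}$. Then $p\le p'\le\gamma^{2n}p$. The returned lottery is a clearing lottery supported between $p'$ and $\gamma p'$, and $p'$ is $\gamma$-optimal.*

**Proof.** This follows from $0\le d_j\le2n$, invariant (a) and Lemma 2.2. ■

### 3.6 Convergence and the number of phases

**Proof of Theorem 3.1: the number of phases.** A sufficiently small neighborhood of the assumed equilibrium lies between $c\mathbf 1$ and $2Rc\mathbf 1$ for some $c>0$. By Lemma 2.2 and homogeneity, the vector $\mathbf 1$ is $2R$-optimal. By Lemma 3.3, the upward search stops no later than the first $t\ge0$ with $\gamma_t^2\ge2R$. This takes $O(\log\log(4R))$ phases.

By Lemma 3.4, the updated vector is $\gamma_t$-optimal, and therefore $\gamma_{t-1}^2$-optimal. By Lemma 3.3, the next phase also returns $y=0$, and by induction so does every later phase. The second loop ends when $2^t\le\epsilon/(4n)$. So there are $O(L)$ phases in all. Their cost is given by Lemma 3.2. ■

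**Proof of Theorem 3.1: the distance to equilibrium.** Imagine that the second loop never stops. Let $p^{(t)}$ be the vector obtained from its phase with factor $\gamma_t$. Let $s<0$ be the index at which the algorithm actually stops, so that $2^s\le\epsilon/(4n)$. By Lemma 3.4, the prices never decrease from one phase to the next, and for $t<s$,

$$p^{(s)}\le p^{(t)}\le p^{(s)}\prod_{r<s}(1+2^r)^{2n}\le\exp(2n2^s)\,p^{(s)}\le(1+\epsilon)p^{(s)}.$$

Hence, as $t\to-\infty$, the vectors $p^{(t)}$ converge to a vector $p^*$ between $p^{(s)}$ and $(1+\epsilon)p^{(s)}$.

For every $t\le s$ there is a clearing lottery supported between $p^{(t)}$ and $\gamma_tp^{(t)}$. Since $\gamma_t\to1$, every neighborhood of $p^*$ contains one of these supports. So $p^*$ is an equilibrium. The lottery for $t=s$ is the one that is returned. ■

**Proof of Theorem 3.1: the size of the numbers.** Each queried price is a product of factors $\gamma_t^{k_t}$ with $0\le k_t\le2n$. The factors with $t\ge0$ contribute $O(n\log(2R))$ bits in total. Those with $s\le t<0$ contribute $O(ns^2)$ bits.

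After Reduce, the weights form a basic solution of a system whose coefficients are oracle answers and the constants $0,\pm1$. By Cramer's rule, they have polynomial length. Shift solves one linear system and performs one ratio test, so its output also has polynomial length. During the next Reduce, each nonbasic variable has its initial value or the value $0$, and the basic variables are determined by these. Thus the lengths do not accumulate from one iteration to the next. ■

After the first phase that returns $y=0$, the proof makes no use of the assumed equilibrium. So under (i)–(iii), LocatePrices halts if and only if an equilibrium exists.

## 4 Consequences

### 4.1 Markets covered by the theorem

*Linear utilities.* Suppose that trader $i$ has an endowment $w_i\ge0$ and a nonzero utility vector $U_i\ge0$, and that every good has positive supply. Let the oracle make her spend her income $w_i\cdot p$ on the lowest-numbered good that maximizes $U_{ij}/p_j$. The resulting function $b$ is discontinuous. It satisfies (i) and (ii). It also satisfies (iii): when $p_k$ rises, no income falls, and no trader leaves a good other than $k$.

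**Lemma 4.1.** *For this oracle, the equilibria defined in Subsection 1.1 are exactly the positive competitive equilibrium price vectors.*

**Proof.** One direction is Lemma 2.4, applied to the usual demand correspondence. For the other, let $p^*$ be a competitive equilibrium price vector, and multiply the prices in a set $S$ by $\gamma>1$. A trader who now buys in $S$ had all of her best goods in $S$ at $p^*$. So the total income of these traders at $p^*$ was at most the value of the supply of $S$. Their incomes have grown by a factor of at most $\gamma$, and the value of that supply has grown by exactly $\gamma$.

Thus $p^*$ is $\gamma$-optimal for all $\gamma>1$. By Lemma 3.3, for every $\gamma>1$ there is a clearing lottery between $p^*$ and $\gamma^{2n}p^*$. ■

*Nonlinear utilities.* A CES trader with elasticity $\sigma\ge1$ spends the fraction $a_jp_j^{1-\sigma}/\sum_ka_kp_k^{1-\sigma}$ of her income on good $j$. Her backorder satisfies (i)–(iii). Traders of different kinds may be mixed, since these properties are preserved when their backorders are added. The number of queries does not depend on the number of traders or on their elasticities.

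*Fisher markets.* Suppose that buyers with total money $M$ spend $s_j(p)$ on good $j$, which has unit supply, and that $\sum_js_j(p)=M$. Assume gross substitutability. Assume also that goods are normal, in the sense that $c\,s_j(p/c)$ is nondecreasing in $c$. Add money as good $0$, and let

$$b_j=p_0\,s_j(p/p_0)-p_j,\qquad b_0=\sum_{j\ne0}p_j-p_0M.$$

These functions satisfy (i)–(iii). At an equilibrium, the ratios $p_j/p_0$ are Fisher's market clearing prices.

*Matrix scaling.* Let $(a_{ij})$ be a nonnegative matrix, with row targets $r_i$ and column targets $c_j$ of equal total. Create one good for each row and one for each column, and let

$$b_i=\sum_ja_{ij}p_j/p_i-r_i,\qquad b_j=c_j-\sum_ia_{ij}p_j/p_i.$$

Again (i)–(iii) hold. If an exact scaling exists, Theorem 3.1 approximates the factors of an exact scaling. The usual guarantee, as in [12], concerns only the resulting row and column sums.

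### 4.2 Economies given by algebraic circuits

An *algebraic circuit* has rational constants and the gates $+,-,\times,\div,\max,\min$. We require that it never divide by zero at positive prices, so the function that it computes is continuous. PosSLP is the problem of deciding whether an integer built from $1$ by a circuit with the gates $+,-,\times$ is positive [1].

**Theorem 4.1.** *Consider the following problem. The input is a rational $\epsilon\in(0,1]$ and an algebraic circuit for $b$. It is promised that $b$ satisfies (i)–(iii) and has a zero with positive coordinates. The task is to find $p$ such that $p\le p^*\le(1+\epsilon)p$ for some zero $p^*$. Each $p_j$ is to be written as a rational number times a power of $2$, with the exponent in binary. This problem is equivalent to PosSLP under polynomial time Turing reductions.*

**Proof.** We use the following standard bound; see [3]. Suppose that a nonempty subset of $\mathbb R^k$ is defined by a quantifier-free formula of length $N$, using polynomials of degree at most $2$ with integer coefficients. Then it contains a point of norm at most $2^{2^{\mathrm{poly}(N)}}$.

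The positive zeros of $b$ are described by such a formula, with one variable for each price, each reciprocal of a price and each gate. Hence Theorem 3.1 applies with $\log\log(4R)$ polynomial in the input length. The large factors $\gamma_t$ are obtained by repeated squaring. So LocatePrices, including the evaluations of the circuit, performs polynomially many arithmetic operations.

As in [1], we store each number as a quotient of two division-free circuits, and we decide each comparison with PosSLP. The output is $p_j=\prod_t\gamma_t^{d_j(t)}$, where each exponent is a known integer between $0$ and $2n$. The factors with $t\ge0$ give a power of $2$ whose exponent has polynomial length. The others give a rational number of polynomial length.

Conversely, let $Z$ be the integer in an instance of PosSLP, and let $w=1+3\min\{1,\max\{0,Z\}\}$. Consider two goods with $b_1=wp_2-p_1=-b_2$. The equilibrium price ratio is $4$ if $Z>0$, and it is $1$ otherwise. A solution with $\epsilon=1/2$ distinguishes the two cases. ■

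Here the dependence on $\log\log R$ is essential, since a circuit can have doubly exponential equilibrium prices.

## 5 Lower bounds

All algorithms in this section are deterministic. They may perform unlimited computation between queries. We say that an algorithm *has accuracy $\epsilon$* if it returns $p$ with $p\le p^*\le(1+\epsilon)p$ for some equilibrium $p^*$.

### 5.1 The dependence on $R$ and $\epsilon$

**Theorem 5.1.** *Let $N=1+\lfloor\log R/(3\log(1+\epsilon))\rfloor$. An algorithm with accuracy $\epsilon$ on all instances of Theorem 3.1 needs at least $(n-1)\log N/\log n$ queries in the worst case. This holds even for economies with a single linear trader.*

**Proof.** Let the trader own one unit of each good. Let $U_n=1$, and choose each other $U_j$ from the $N$ numbers $(1+\epsilon)^{3k}$ with $0\le k<N$. The equilibria are the positive multiples of $U$, and their price ratios are at most $R$.

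If one output is correct for two instances, then their ratios $U_j/U_n$ agree to within a factor $(1+\epsilon)^2$. So the $N^{n-1}$ instances require distinct outputs. The answer to a query is determined by which of the $n$ goods the trader buys. Thus $T$ queries allow at most $n^T$ different outputs. ■

### 5.2 Each assumption is needed

It is known that the residual and the distance behave very differently for general nonlinear equations; see Sikorski [19]. We show that this difference appears as soon as one of our assumptions is removed.

**Theorem 5.2.** *Fix any two of the assumptions (i)–(iii), and any integer $T$. Consider the continuous functions $b$ on three goods that satisfy these two assumptions and have an equilibrium with $R\le4$. No algorithm with at most $T$ queries has accuracy $1/2$ on all of them.*

*When (iii) is the omitted assumption, this remains true even if $p^*\cdot z(p)>0$ for every equilibrium $p^*$ and every $p$ that is not an equilibrium.*

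The last inequality is the one derived in [2] and used for separation in [5].

**Proof.** In each case we construct two instances that agree on all queries. Some price ratio will differ by a factor greater than $9/4$ between every equilibrium of one and every equilibrium of the other. No output has accuracy $1/2$ for both.

Let $u_j=\ln p_j$. Let $\operatorname{sgn}v=-1$ for $v<0$, and $\operatorname{sgn}v=1$ for $v\ge0$. Each case has a distinguished quantity $v$ that depends on the prices. We answer up to $T$ queries as specified below. We then choose $\delta\in(0,1/4]$ so that no query had $v\in(-2\delta,0)$.

The first two cases use two continuous functions. The function $h_1$ rises linearly from $-1$ to $1$ on $[-2\delta,-\delta]$, and it is constant on each side of that interval. The function $h_2$ does the same on $[-\delta,0]$. Both agree with $\operatorname{sgn}$ at every queried value of $v$. We answer the queries with $f=g=\operatorname{sgn}$, and the two instances have $(f,g)=(h_1,h_2)$ and $(f,g)=(h_2,h_1)$.

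*Without homogeneity.* Let $v=u_1$, and let

$$b_1=-f(v)-g(v),\qquad b_2=f(v)-u_2+u_3,\qquad b_3=g(v)+u_2-u_3.$$

Assumptions (i) and (iii) hold. The equilibria are given by $v=-\delta$ and $u_2-u_3=f(-\delta)$. Thus $\ln(p_2/p_3)$ is $1$ in the first instance and $-1$ in the second. Taking $u_3=0$ gives $R\le4$.

*Without Walras' law.* Let $v=u_2-u_1$, and let

$$z_1=f(v)-u_1+u_3,\qquad z_2=-g(v)-u_2+u_3,\qquad z_3=0.$$

Assumptions (ii) and (iii) hold for $b_j=p_jz_j$. The equilibria are given by $u_1-u_3=f(v)$ and $v+f(v)+g(v)=0$. The last equation has a unique root, which lies in $(-\delta,0)$. At this root, $f(v)=1$ in the first instance, while $f(v)=-1-v\le-3/4$ in the second. So $p_1/p_3$ differs by a factor of at least $\exp(7/4)$. In both instances $R\le\exp(5/4)<4$.

*Without gross substitutability.* Let $x=(p_1/p_3,\,p_2/p_3)$ and $v=x_1-2$. For a continuously differentiable convex function $\varphi$ on $\mathbb R^2$, let

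$$(z_1,z_2)=-\nabla\varphi(x),\qquad z_3=x\cdot\nabla\varphi(x).$$

Assumptions (i) and (ii) hold, and the equilibria correspond to the positive minimizers $x^*$ of $\varphi$. The additional inequality holds because

$$p^*\cdot z(p)=p_3^*\,(x-x^*)\cdot\nabla\varphi(x)\ge p_3^*\,(\varphi(x)-\varphi(x^*)).$$

We answer the queries with $\nabla\varphi=(\operatorname{sgn}v,\,0)$. We then define

$$\psi_\pm(x)=\max\{\,|v+\delta|,\ \kappa\,(x_2-(2\pm1))^2\,\},$$

where $\kappa>0$ is so small that the second term is less than $\delta$ at every query. At every query we have $|v+\delta|\ge\delta$ and $\operatorname{sgn}(v+\delta)=\operatorname{sgn}v$. So $\psi_\pm$ is affine near each query, with the gradient that was reported. Its unique minimizer is $(2-\delta,\,2\pm1)$.

Let $\varphi_\pm(x)$ be the average of $\psi_\pm$ over a disk of radius $r$ centered at $x$. This function is convex and continuously differentiable. If $r$ is small, then it has the reported gradients, and all of its minimizers lie within $1/10$ of the minimizer of $\psi_\pm$. So $p_2/p_3\ge2.9$ at every equilibrium of one instance, and $p_2/p_3\le1.1$ at every equilibrium of the other. Again $R\le4$. ■

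## 6 Summary

Walras' law, homogeneity and weak gross substitutability together allow an exact equilibrium to be located to any relative accuracy. The number of exact queries is polynomial in $n$, $\log(1/\epsilon)$ and $\log\log R$, and it is independent of the conditioning of the economy. With only two of these properties, no deterministic algorithm has such a bound, of any size.

Two questions remain open. The first is the true dependence on $n$, which lies between $n/\log n$ and $n^4$ queries for each bit of accuracy. The second is whether approximate homogeneity, as in markets with small nominal frictions, is enough for a comparable guarantee.
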